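# Converse contraction and Killing properties for accessible nonlinear systems that entrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the principle that contraction implies entrainment. Consider a smooth accessible system $\dot x=f(x)+g(x)u$ in which every periodic piecewise constant input produces a globally asymptotically stable response of the same period. On the open set of states reachable from everywhere, we show that the system is a cascade whose stages are nonexpansive in input independent, semicontinuous sub-Finsler metrics. A common bound $-\lambda$ on the Floquet exponents gives contraction at rate $\lambda$. If the inputs are unconstrained, the columns of $g$ act on every stage by isometries. If moreover that set carries no nontrivial invariant distribution, the columns generate there a Lie algebra of dimension at most $n(n+1)/2$, and the system is passive there with differentiation at both ports, without feedback.

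## 1 Introduction

Contraction analysis compares the solutions of a system through a metric that decreases along the variational equation [2, 3]. Its best known consequence is entrainment: a contracting system with bounded solutions, or a cascade of such systems, responds to each periodic input with a globally stable periodic solution [2, 4]. Contraction of the unforced system alone is not enough [5].

When the input matrix depends on the state, one usually asks that its columns be Killing fields of the metric. This condition appears in differential passivity [6], Krasovskii passivity [7] and control contraction metrics [8]. Kosaraju, Chinde, Pasumarthy, Kelkar and Singh [1] avoid it for a special class of input matrices, by cancelling the derivative of $g$ with a dynamic feedback. This leaves a basic question. Are the metric and the Killing condition restrictions of the method, or does every system that forgets its initial conditions possess them?

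The converse theorems known to us do not answer this. They start from an estimate that is uniform over all inputs [9], or from incremental exponential stability [10, 11], or they give a time varying Lyapunov function for one fixed input [12]. The Killing condition is known to be necessary once a smooth input independent metric is assumed [6, 7]. For linear inclusions, stability of periodic products gives a common norm on each irreducible block [13, 14, 15], and parameter dependent norms are constructed in [16]. We take our method from this linear theory and from the theory of control sets [17].

*Contribution:* We assume only accessibility and entrainment to each periodic input separately. On the set of states reachable from everywhere we prove the following.

- The system is a cascade of nonexpansive stages, whose metrics do not depend on the input or its amplitude. For controllable systems this characterizes entrainment with a given positive rate (Theorem 2.4).
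- For unconstrained inputs, the input flows preserve these metrics, and the smooth Killing equation is solvable on each stage near generic points. For irreducible systems the input Lie algebra has dimension at most $n(n+1)/2$ (Theorem 2.10).
- Irreducible systems have a passive map of the type found in [1], with no feedback (Proposition 4.1).

Section 2 proves the converse theorems, Section 3 gives examples, and Section 4 treats passivity and uniform incremental stability. Section 5 concludes.

*Notation:* Smooth means $C^\infty$. We write $D\varphi$ for a Jacobian, $L_Y$ for a Lie derivative and $|\cdot|$ for the Euclidean norm. Distributions are smooth and of constant rank. A *metric* on a vector bundle is an upper semicontinuous function $F(x,v)$ that is a norm on each fibre and lies locally between two positive multiples of $|v|$.

## 2 Converse formulation

### 2.1 Motivation

Let $g_1,\dots,g_m$ be the columns of $g$, and let $V=\frac12\delta x^\top M(x)\delta x$. Along the variational system,
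$$\dot V=\tfrac12\delta x^\top\Big(L_fM+\sum_i u_iL_{g_i}M\Big)\delta x+\delta x^\top Mg\,\delta u .$$
If $L_fM\le0$ and $L_{g_i}M=0$, the system is differentially passive. The choice $(\delta x,\delta u)=(\dot x,\dot u)$ then gives passivity from $\dot u$ to $g^\top M\dot x$. The RLC circuits of [1] are the case of constant $M$ and $g$.

The equations $L_{g_i}M=0$ are very restrictive. The Killing fields of a connected Riemannian $n$-manifold form a Lie algebra of dimension at most $n(n+1)/2$ [18], whereas two vector fields can generate an infinite dimensional one. We will recover these restrictions from the behaviour of the solutions.

### 2.2 A general nonlinear system

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in X,\quad u\in U, \tag{1}$$
where $X\subset\mathbb R^n$ is open and connected, $U\subset\mathbb R^m$ is open and nonempty, and $f,g$ are smooth. Solutions under constant inputs are assumed to exist in $X$ for all $t\ge0$.

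A *word* $w\in((0,\infty)\times U)^k$, $k\ge1$, lists the durations and values of a piecewise constant input. Its total duration is $|w|$. Its transition map $\varphi_w$ is a diffeomorphism of $X$ onto an open subset of $X$.

*Assumptions:*

- **A1)** (Accessibility.) From every state, the set reachable by words has nonempty interior.
- **A2)** (Entrainment.) Every $\varphi_w$ has a Lyapunov stable, globally attractive fixed point $p_w$.

The Lie algebra rank condition implies A1 [19]. Under A2 the iterates $\varphi_w^N$ converge to $p_w$ uniformly on compact sets.

We call $\lambda\ge0$ a *rate* if, for every word $w$, the eigenvalues of $D\varphi_w(p_w)$ have modulus at most $e^{-\lambda|w|}$. Since $p_w$ is stable, $\lambda=0$ is always a rate.

Let $\Omega$ be the set of states that can be reached from every state.

**Lemma 2.1.** *Under A1 and A2, $\Omega$ is nonempty, open, connected and forward invariant, and its closure contains every $p_w$. For $x\in X$ and $y\in\Omega$ there is a word steering $x'$ to $y'$ that depends smoothly on $(x',y')$ near $(x,y)$.*

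*Proof.* Call $w$ regular at $x$ if the derivative of $\varphi_w(x)$ with respect to $w$ is onto. Fix a word $w_0$ and put $p=p_{w_0}$. The countably many maps $w\mapsto\varphi_w(p)$, one for each $k$, cover a set of positive measure. By Sard's theorem some word $a$ is regular at $p$.

By the implicit function theorem, every state near $p$ can be steered by a regular word to every state near $\varphi_a(p)$. Repeating $w_0$ brings any state near $p$. Hence $\Omega$ contains a neighbourhood of $\varphi_a(p)$.

The set $\Omega$ is forward invariant by definition, and each of its points is reachable from $\varphi_a(p)$. It is therefore connected, and it is open because transition maps are open. Any $x$ can be steered to any $y\in\Omega$ by a word with a regular factor. Such a word is regular, so the implicit function theorem gives the smooth family. Finally, $p_w=\lim_N\varphi_w^N(y)$. ∎

A distribution on a forward invariant open set is *invariant* if every $D\varphi_w$ preserves it. Equivalently, it is closed under brackets with $f$ and the $g_i$. Consider a flag of involutive invariant distributions
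$$0=\Delta_0\subset\Delta_1\subset\dots\subset\Delta_r,\qquad \operatorname{rank}\Delta_r=n. \tag{2}$$
Near each point there are coordinates $(x^1,\dots,x^r)$ in which $\Delta_j$ consists of the directions of $x^1,\dots,x^j$. In them, (1) is the cascade [19]
$$\dot x^j=f^j(x^j,\dots,x^r)+\sum_i g_i^j(x^j,\dots,x^r)u_i,\qquad j=1,\dots,r. \tag{3}$$

**Definition 2.2.** System (1) is a *$\lambda$-contracting cascade* on a forward invariant open set if there are a flag (2), subbundles $E_j\subset\Delta_j/\Delta_{j-1}$ and metrics $F_j$ on $E_j$ such that:

- (a) in the coordinates (3), $E_j$ and $F_j$ do not depend on $x^1,\dots,x^{j-1}$;
- (b) the sections of $E_j$ and their iterated brackets span all directions of $x^j$;
- (c) for all words $w$ and all $(x,v)\in E_j$,
$$F_j\big(\varphi_w(x),D\varphi_w(x)v\big)\le e^{-\lambda|w|}F_j(x,v). \tag{4}$$

For $\lambda=0$ the stages are nonexpansive.

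In (b), $E=E_j$ is regarded as a distribution in the variables $(x^j,\dots,x^r)$. Let $E^{(k)}$ be the span of its brackets of length at most $k$, with $E^{(0)}=0$. We require as part of (b) that each $E^{(k)}$ have constant rank. Iterated brackets then define surjective bundle maps
$$E^{\otimes k}\longrightarrow E^{(k)}/E^{(k-1)}, \tag{5}$$
which commute with all local diffeomorphisms preserving $E$. Thus the action on the $E_j$ determines all diagonal blocks of a block triangular form of the variational equation.

The next proposition produces one stage. For an involutive distribution $\Delta$, a path $\gamma$ in a leaf defines a *transport* $\tau_\gamma$ of vectors modulo $\Delta$. In each Frobenius chart it keeps the transverse components constant.

**Proposition 2.3.** *Let A1 and A2 hold with rate $\lambda$, and let $\Delta\ne T\Omega$ be an involutive invariant distribution on $\Omega$. Then $Q=T\Omega/\Delta$ has a nonzero invariant subbundle $E$ with a metric $F$ satisfying (4). Both $E$ and $F$ are preserved by transport.*

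*Proof.* A *move* from $x$ to $y$ in $\Omega$ is a linear isomorphism
$$e^{\lambda|w|}\,\tau_\gamma\circ D\varphi_w(x):Q_x\to Q_y,$$
where $\gamma$ is a leaf path from $\varphi_w(x)$ to $y$. Invariance of $\Delta$ gives
$$D\varphi_w\circ\tau_\gamma=\tau_{\varphi_w\gamma}\circ D\varphi_w. \tag{6}$$
So the composition of two moves, or of a move and a transport, is a move. Fix $o\in\Omega$ and let $\mathcal S$ be the semigroup of moves from $o$ to $o$.

*Step 1: every element of $\mathcal S$ has spectral radius at most one.* Write $\varphi=\varphi_w$, $p=p_w$ and $A=\tau_\gamma D\varphi(o)$.

The point $p$ may lie on the boundary of $\Omega$, so we first extend $\Delta$. Choose a word $a$ with $\varphi_a(p)\in\Omega$. The pullback of $\Delta$ by $\varphi_a$ is an involutive distribution on a neighbourhood of $p$. By invariance it agrees with $\Delta$ at points of $\Omega$. Take a Frobenius chart for it at $p$.

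By (6), the map $D\varphi^N(o)$ conjugates $A$ to
$$A_N=\tau_{\varphi^N\gamma}\circ D\varphi(\varphi^N(o)).$$
The paths $\varphi^N\gamma$ lie in $\Omega$ and converge uniformly to $p$. For large $N$ they lie in the chart, where transport is the identity. Then $A_N$ is the transverse diagonal block of the block triangular matrix $D\varphi(\varphi^N(o))$. Letting $N\to\infty$ shows that every eigenvalue of $A$ is an eigenvalue of $D\varphi(p)$. This proves the claim.

*Step 2: a bounded block.* Let $W\subset Q_o$ be a minimal nonzero $\mathcal S$-invariant subspace. We use the standard trace argument [15].

Let $\mathcal A$ be the algebra spanned by $\mathcal S|_W$. Let $I$ be the ideal of those $B\in\mathcal A$ with $\operatorname{tr}(BC)=0$ for all $C\in\mathcal A$. Each $B\in I$ has $\operatorname{tr}B^k=0$ for $k\ge2$, so it is nilpotent. By Engel's theorem the common kernel of $I$ is nonzero. This kernel is $\mathcal S$-invariant, so it equals $W$ and $I=0$.

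Choose a basis $S_1,S_2,\dots$ of $\mathcal A$ from $\mathcal S|_W$. The functionals $B\mapsto\operatorname{tr}(BS_l)$ are then coordinates on $\mathcal A$. By Step 1 they are bounded by $\dim W$ on $\mathcal S|_W$. Hence $\mathcal S|_W$ is bounded.

*Step 3: the bundle.* Put $E_x=BW$, where $B$ is any move from $o$ to $x$. If $C$ is a fixed move from $x$ to $o$, then $CBW=W$. So $E_x=C^{-1}W$ does not depend on $B$. The family $E$ is preserved by moves and transports, and it is smooth by Lemma 2.1.

*Step 4: the metric.* For $v\in E_x$ put
$$F_0(x,v)=\sup\{|Cv|:\ C\text{ is a move from }x\text{ to }o\}.$$
Lemma 2.1 gives, locally, a smooth family of moves $B(x)$ from $o$ to $x$. Since $C=(CB(x))B(x)^{-1}$, Step 2 bounds $F_0$ locally above by a multiple of $|v|$. A smooth family of moves from $x$ to $o$ gives the lower bound. Composition of moves shows that $F_0$ satisfies (4) and is preserved by transport.

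Let $F$ be the upper semicontinuous envelope of $F_0$. On each fibre it is an upper limit of locally equivalent norms, hence a norm. It inherits (4) because $\varphi_w$ is a local diffeomorphism. It is independent of the leaf coordinates because $F_0$ is. ∎

**Theorem 2.4.**

1. *If A1 and A2 hold and $\lambda\ge0$ is a rate, then (1) is a $\lambda$-contracting cascade on $\Omega$.*
2. *Conversely, let (1) be a $\lambda$-contracting cascade on $X$ with $\lambda>0$, and let every forward orbit of every $\varphi_w$ be relatively compact in $X$. Then A2 holds with rate $\lambda$.*

*In particular, if every state is reachable from every other, entrainment with rate $\lambda>0$ is equivalent to the two hypotheses of part 2.*

*Proof.* 1. Start with $\Delta_0=0$. Given $\Delta_{j-1}\ne T\Omega$, Proposition 2.3 supplies $E_j$ and $F_j$ with properties (a) and (c).

Any two points of $\Omega$ are related by some $\varphi_w$. This map induces a local diffeomorphism of the transverse coordinates that preserves $E_j$. Hence the spaces $E_j^{(k)}$ have constant rank and are invariant. Let $\Delta_j$ be the preimage in $T\Omega$ of the largest of them. It is involutive, invariant and strictly larger than $\Delta_{j-1}$, and (b) holds. The process ends after at most $n$ steps.

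2. Fix $\varphi=\varphi_w$. Along a relatively compact orbit, $D\varphi$ is block triangular with bounded entries. By (4) and (5), a product of $N$ consecutive diagonal blocks is $O(e^{-\lambda N|w|})$. So $D\varphi^N=O(N^ne^{-\lambda N|w|})$, uniformly in the starting point on the orbit. By stability in the first approximation, the orbit attracts all nearby orbits.

The equivalence relation $|\varphi^N(x)-\varphi^N(y)|\to0$ therefore has open classes. As $X$ is connected, there is only one class. Taking $y=\varphi(x)$ shows that any limit point $p$ of an orbit is fixed. Taking $y=p$ shows that $p$ attracts every orbit. The estimate on $D\varphi^N(p)$ gives stability and the rate. ∎

We call (1) *indecomposable* if $0$ and $T\Omega$ are the only involutive invariant distributions on $\Omega$. We call it *irreducible* if they are the only invariant distributions.

Irreducibility can be certified with brackets. It holds if, at one point of $\Omega$, the Jacobians of those fields in the Lie algebra of $f,g_1,\dots,g_m$ that vanish there have no common proper nonzero invariant subspace.

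**Corollary 2.5.** *Let A1 and A2 hold with rate $\lambda$, and let (1) be indecomposable. There is a distance $d$ inducing the topology of $\Omega$ such that*
$$d(\varphi_w(x),\varphi_w(y))\le e^{-\lambda|w|}d(x,y)\qquad\text{for all }w\text{ and all }x,y\in\Omega .$$
*If (1) is irreducible, $d$ comes from a metric $F$ on all of $T\Omega$ satisfying (4).*

*Proof.* Here $r=1$. Let $d$ be the infimum of the $F_1$-lengths of curves tangent to $E_1$. By the Chow–Rashevskii theorem [20] and the local bounds on $F_1$, it is a distance inducing the topology. Now apply (4) to curves. In the irreducible case $E_1=T\Omega$. ∎

### 2.3 The input matrix

We now add a third assumption.

- **A3)** $U=\mathbb R^m$.

Let $\mathfrak g$ be the Lie algebra generated by $g_1,\dots,g_m$. It does not involve $f$.

**Lemma 2.6.** *Let (1) be a $\lambda$-contracting cascade on an open set $O$.*

1. *Inequality (4) passes to every local diffeomorphism $\psi$ of $O$ that is a local $C^1$ limit of maps $\varphi_{w_k}$ with convergent durations, with $\lim|w_k|$ in place of $|w|$.*
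2. *Under A3, the local flow in $O$ of every $Y\in\mathfrak g$ preserves all $\Delta_j$, $E_j$ and $F_j$.*

*Proof.* 1. The bundles are preserved by continuity. Let $(x_k,v_k)$ be the preimage of $(\psi(x),D\psi(x)v)$ under $(\varphi_{w_k},D\varphi_{w_k})$. By the inverse function theorem it exists for large $k$ and tends to $(x,v)$. Apply (4) at $(x_k,v_k)$ and use upper semicontinuity.

2. The input $\pm e_i/\varepsilon$, applied for time $\varepsilon t$, gives the time $t$ flow of $\varepsilon f\pm g_i$. By part 1, neither the forward nor the backward flow of $g_i$ increases $F_j$. So this flow preserves $F_j$.

Fields that preserve the bundles lift to $E_j$, and lifting respects brackets. By the orbit theorem [21], the orbits of a family of vector fields are immersed submanifolds to which the generated Lie algebra is tangent. The function $F_j$ is constant on the orbits of the lifted $g_i$. It is therefore constant along the lift of each $Y\in\mathfrak g$. ∎

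The next two lemmas pass from these semicontinuous metrics to smooth ones.

**Lemma 2.7.** *Let a Lie algebra $\mathfrak h$ of smooth vector fields preserve a distribution $E$. Suppose that each $E_x$ has an inner product for which $DY(x)|_{E_x}$ is skew whenever $Y\in\mathfrak h$ and $Y(x)=0$. Then every nonempty open set contains a nonempty open set on which $E$ has a smooth inner product $M$ with $L_YM=0$ for all $Y\in\mathfrak h$.*

*Proof.* Shrink the open set so that $\mathfrak h$ has constant rank, with a pointwise basis $Y_1,\dots,Y_k\in\mathfrak h$. Write each $Y\in\mathfrak h$ as $\sum c_lY_l$ with smooth coefficients. On symmetric bilinear forms on $E$, consider
$$T_Y=L_Y-\sum_l c_lL_{Y_l}.$$
At $x$ this is the Lie derivative along $Y-\sum c_l(x)Y_l$, an element of $\mathfrak h$ that vanishes at $x$. So $T_Y$ is a bundle endomorphism. The common kernel $P_x$ of all $T_Y(x)$ consists of the forms annihilated by all such elements, and it contains a positive definite form. Shrink again, to a set where $\dim P_x$ is minimal. Then $P$ is a smooth bundle.

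For $Z\in\mathfrak h$, the commutator $[L_Z,T_Y]$ at $x$ is the Lie derivative along
$$[Z,Y]-\sum_l(Zc_l)(x)\,Y_l-\sum_lc_l(x)\,[Z,Y_l].$$
This element of $\mathfrak h$ also vanishes at $x$. Hence $L_Z$ maps sections of $P$ to sections of $P$.

It follows that $\nabla_{\sum a_lY_l}=\sum a_lL_{Y_l}$ is a connection on $P$ along the involutive distribution spanned by the $Y_l$. It satisfies $\nabla_Y=L_Y$ for every $Y\in\mathfrak h$. It is flat because $L_{[Y,Z]}=[L_Y,L_Z]$. Frobenius' theorem gives a smooth local parallel section through a positive definite form. ∎

The use of the sub-Laplacian in the next proof follows [22].

**Lemma 2.8.** *Let $E$ be a distribution whose spaces $E^{(k)}$ have constant rank, and let $\bar E$ be the largest of them. Let $M$ be a smooth inner product on $E$. Each $\bar E_x$ has an inner product for which $DY(x)|_{\bar E_x}$ is skew whenever $Y(x)=0$ and the flow of $Y$ preserves $E$ and $M$.*

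*Proof.* Such a field $Y$ is tangent to the leaf $\mathcal L$ of $\bar E$ through $x$. Let $B$ be a small, relatively compact sub-Riemannian ball about $x$ in $\mathcal L$. The flow fixes $x$ and preserves the lengths of curves tangent to $E$. Hence it is complete on $B$ and preserves $B$.

The maps (5) induce inner products on the quotients $E^{(k)}/E^{(k-1)}$, and hence a smooth volume $\mu$ on $\mathcal L$, called Popp's volume [20]. The flow preserves $\mu$ and the sub-Laplacian $\Lambda=\operatorname{div}_\mu\operatorname{grad}_M$. It therefore preserves the norm
$$\|h\|^2=\sum_{k=0}^N\|\Lambda^kh\|^2_{L^2(B,\mu)}$$
on the smooth functions on $B$ for which this norm is finite.

Hörmander's subelliptic estimate [23] bounds local $H^{s+\varepsilon}$ norms of $h$ by local $H^s$ norms of $h$ and $\Lambda h$, for a fixed $\varepsilon>0$. Iteration and Sobolev's inequality give $|dh(x)|\le C\|h\|$ when $N$ is large.

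The map $h\mapsto dh(x)$ is onto $\bar E_x^*$. The quotient norm on $\bar E_x^*$ is thus Euclidean and is preserved by all the flows in question. Its dual is the required inner product. ∎

We also need a unique continuation property. It is a relative of Newman's theorem [24] and of the Lipschitz Hilbert–Smith theorem [25], and it has a direct proof by averaging.

**Lemma 2.9.** *Let the local flow of a smooth field $Y$ preserve a metric on the tangent bundle of a connected open set. If $Y$ vanishes on a nonempty open subset, then $Y\equiv0$.*

*Proof.* Suppose not, and let $Z$ be the zero set. Translate and scale so that $0$ is a boundary point of the interior of $Z$ and the closed unit ball lies in the domain.

Let $\psi_t$ be the flow. There is $C\ge1$ with $|D\psi_t(y)|\le C$ whenever $y$ and $\psi_t(y)$ lie in that ball. As $\psi_t(0)=0$, the flow is defined for all $t\in\mathbb R$ and is $C$-Lipschitz on $B=\{|y|<1/C\}$.

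In $B'=\{|y|<1/(2C^2)\}$ choose $a\notin Z$ and $b$ interior to $Z$. Choose a smooth $\eta:\mathbb R^n\to\mathbb R^n$ that is a nonzero constant outside $B'$ and vanishes only at $a$ and $b$, nondegenerately. For example, use coordinates $(s,s^\perp)$ along and across the line $ab$, and take $\eta=(1-\chi,\kappa s^\perp)$. Here $\chi$ and $\kappa$ are supported in $B'$, $\kappa=1$ on the support of $\chi$, and on the line $\chi$ takes the value $1$ only at $a$ and $b$, transversally.

On $B$ define
$$\eta_T=\frac1T\int_0^T\eta\circ\psi_t\,dt .$$
These maps are uniformly Lipschitz. They equal $\eta$ on $Z$, and they equal the nonzero constant for $|y|\ge1/(2C)$. Moreover,
$$D\eta_T\,Y=(\eta\circ\psi_T-\eta)/T=O(1/T). \tag{7}$$

Let $B''$ be a small closed ball about $b$ inside $Z$. Let $\sigma$ be a smooth function of integral one with sufficiently small support about $0$. The degree of $\eta_T$ on $B$ is zero, while $B''$ contributes $\pm1$. Hence
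$$\Big|\int_{B\setminus B''}\sigma(\eta_T)\det D\eta_T\,dy\Big|=1. \tag{8}$$

Now $|\eta|$ is bounded below on $Z\setminus\operatorname{int}B''$. By the uniform Lipschitz bound, the integrand in (8) is supported in a compact set that is disjoint from $Z$ and independent of $T$. On this set $|Y|$ is bounded below, so (7) gives $\det D\eta_T=O(1/T)$. This contradicts (8). ∎

**Theorem 2.10.** *Let A1, A2 and A3 hold, and take the cascade of Theorem 2.4.*

1. *The flows of $\mathfrak g$ preserve every $F_j$. If $Y\in\mathfrak g$ vanishes at $x\in\Omega$, all eigenvalues of $DY(x)$ have zero real part.*
2. *Near every point of an open dense subset of $\Omega$ there are smooth positive definite matrices $M_j(x^j,\dots,x^r)$ such that*
$$\partial_{g_i}M_j+M_j\frac{\partial g_i^j}{\partial x^j}+\Big(\frac{\partial g_i^j}{\partial x^j}\Big)^{\!\top}M_j=0\qquad\text{for all }i,j,$$
*where $\partial_{g_i}$ is the entrywise derivative along $g_i$.*
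3. *If (1) is irreducible, then $\dim\mathfrak g|_\Omega\le n(n+1)/2$. If (1) is indecomposable and $g$ is real analytic, then $\dim\mathfrak g\le n(n+1)/2$.*

*Proof.* 1. The first claim is Lemma 2.6. If $Y(x)=0$, then $e^{tDY(x)}$ is bounded on each $E_j$ for $t\in\mathbb R$. By (5) it is bounded on every diagonal block.

2. Fix $j$ and work in the variables $(x^j,\dots,x^r)$, to which $\mathfrak g$, $E_j$ and $F_j$ descend. The linear isometries of the norm $F_j(x,\cdot)$ form a compact group, so they preserve an inner product. Lemma 2.7 therefore gives a smooth invariant inner product on $E_j$, over an open subset of any prescribed open set.

On that subset, Lemma 2.8 verifies the hypothesis of Lemma 2.7 for the distribution of all $x^j$-directions. A second application of Lemma 2.7 gives $M_j$. Thus the points near which $M_j$ exists form an open dense set. Intersect these sets over $j$.

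3. In both cases $r=1$. By part 2, the restriction of $\mathfrak g$ to some open ball consists of Killing fields of a smooth Riemannian metric. This restriction has dimension at most $n(n+1)/2$.

If $g$ is analytic, a field of $\mathfrak g$ that vanishes on the ball vanishes on $X$. If (1) is irreducible, then $E_1=T\Omega$, and such a field vanishes on $\Omega$ by Lemma 2.9. ∎

## 3 Illustrative examples: state dependent input matrices

*A lossless input that destroys entrainment.* Let $J$ be rotation of the plane by $\pi/2$, and consider
$$\dot x=-x+e_1+\omega Jx\,u,\qquad \omega=1+\epsilon|x|^2,\quad u\in\mathbb R. \tag{9}$$
For $\epsilon=0$ this system contracts in the Euclidean metric under every input.

**Proposition 3.1.** *For every $\epsilon>0$, system (9) has a globally asymptotically stable equilibrium for each constant input, but it violates A2.*

*Proof.* Solutions are bounded because $x^\top\dot x=-|x|^2+x_1$. For constant $u$, an equilibrium satisfies $|x|^2(1+\omega^2u^2)=1$, so there is exactly one. The Jacobian has trace $-2$ and determinant $1+u^2\omega(\omega+2\epsilon|x|^2)>0$. Bendixson's criterion and the Poincaré–Bendixson theorem give global asymptotic stability.

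Any state can be steered to the negative $x_1$-axis by a large input. With $u=0$ it then passes through $0$ and through points where $f$ and $g$ are independent. So A1 holds and $0\in\Omega$. The system is irreducible because $g(0)=0$ and $Dg(0)=J$.

If A2 held, Theorem 2.10 would bound the derivative of the flow of $g$ on small circles about $0$, uniformly in time. This flow rotates by the angle $t(1+\epsilon|x|^2)$, so its derivative is unbounded. ∎

*An input matrix that no drift can accommodate.* On $\mathbb R^2$ let $g_1=\partial_1$ and $g_2=a(x)\partial_2$, with $a>0$ and $U=\mathbb R^2$. Whatever the drift, large inputs steer any state to any other.

Given $\bar x$, put $c=\partial_1\log a(\bar x)$. The field $[g_1,g_2]-cg_2$ vanishes at $\bar x$, and its Jacobian there has the eigenvalue $a\,\partial_1\partial_2\log a$. By Theorem 2.10, no drift gives entrainment unless $a(x)=a_1(x_1)a_2(x_2)$.

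*The cascade is needed.* The system
$$\dot x_1=-x_1+e^{x_2^2}u_1,\qquad \dot x_2=-x_2+u_2$$
satisfies A1–A3 with $\lambda=1$ and $\Omega=\mathbb R^2$. Its algebra $\mathfrak g$ contains every derivative of $e^{x_2^2}$ times $\partial_1$, so it is infinite dimensional. The field $[g_2,g_1]$ vanishes at $0$ with a nonzero nilpotent Jacobian. By Lemma 2.6, no single metric on the tangent bundle is nonexpansive for all inputs.

*The dimension bound is attained.* Take $f(x)=-x$, and let the $g_i$ be a basis of the infinitesimal rigid motions of $\mathbb R^n$. This system is irreducible and satisfies A1–A3, with $\dim\mathfrak g=n(n+1)/2$.

## 4 Relations to differential and incremental passivity

For an irreducible system, let $F$ be the metric of Corollary 2.5 and put $V=\frac12F^2$. Let $q(x,v)$ be the subgradient of least Euclidean norm of the convex function $V(x,\cdot)$ at $v$. It is Borel measurable and locally bounded. If $V=\frac12v^\top Mv$, then $q=Mv$.

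**Proposition 4.1.** *Let (1) satisfy A1 and A2 and be irreducible. Along every solution in $\Omega$ with continuous input, and every solution of its variational system with bounded measurable $\delta u$,*
$$V(x,\delta x)\Big|_{t_0}^{t_1}\le\int_{t_0}^{t_1}\delta y^\top\delta u\,dt,\qquad \delta y=g(x)^\top q(x,\delta x).$$
*In particular, for Lipschitz inputs, (1) is passive in $\Omega$ with storage $V(x,\dot x)$ and port variables $\dot u$ and $g(x)^\top q(x,\dot x)$.*

*Proof.* Let $\Phi(t)$ be the transition matrix of the variational system and put $\xi=\Phi^{-1}\delta x$. Then $\xi$ is Lipschitz and $\Phi\dot\xi=g\,\delta u$.

The function $V_t(\zeta)=V(x(t),\Phi(t)\zeta)$ is convex in $\zeta$. It is nonincreasing in $t$, by Lemma 2.6 and approximation of the input by words. For $b(t)=V_t(\xi(t))$ and $h>0$,
$$b(t)-b(t-h)\le V_t(\xi(t))-V_t(\xi(t-h))\le q(x(t),\delta x(t))^\top\Phi(t)\big(\xi(t)-\xi(t-h)\big).$$
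So $b(t)-Ct$ is nonincreasing for some $C$, which gives $b(t_1)-b(t_0)\le\int\dot b\,dt$. The same inequality gives $\dot b\le\delta y^\top\delta u$ almost everywhere. Finally, $(\dot x,\dot u)$ solves the variational system. ∎

Accessibility and irreducibility can be dropped when stability is uniform in the input. Let $X=\mathbb R^n$ and $U=\mathbb R^m$, and suppose that
$$|\varphi_w(x)-\varphi_w(y)|\le\alpha(|x-y|)\qquad\text{for all }w,x,y, \tag{10}$$
with $\alpha$ of class $\mathcal K$. This follows from incremental global asymptotic stability [9]. It also follows from incremental passivity, for any output, if the storage lies between two $\mathcal K_\infty$ functions of $|x-y|$.

**Theorem 4.2.** *Let $X=\mathbb R^n$ and $U=\mathbb R^m$.*

1. *If (10) holds, then $\mathfrak g$ is finite dimensional. If $\alpha$ is linear, then $\dim\mathfrak g\le n(n+1)/2$.*
2. *A polynomial input matrix admits a drift for which (10) holds if and only if*
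$$g_i(x)=A_ix+b_i,\qquad MA_i+A_i^\top M=0\quad(i=1,\dots,m)$$
*for one constant positive definite matrix $M$.*

*Proof.* As in Lemma 2.6, (10) passes to the flows of the $g_i$ and their compositions. One trajectory of $g_i$ exists on some interval $[-\tau,\tau]$, and (10) keeps every other trajectory bounded on that interval. So the $g_i$ are complete. Let $\Gamma$ be the group generated by their flows.

1. The distance $d(x,y)=\sup_{\psi\in\Gamma}|\psi(x)-\psi(y)|$ is $\Gamma$-invariant and induces the usual topology. By the orbit theorem on $\mathbb R^n\times\mathbb R^n$, the flow of every $Y\in\mathfrak g$ preserves $d$. As above, this flow is complete.

We use three classical facts.

- The isometry group of a connected, locally compact metric space is locally compact [18].
- A locally compact group acting effectively on a connected manifold is finite dimensional [26].
- The one-parameter subgroups of a finite dimensional locally compact group form a finite dimensional vector space, with addition given by the Trotter formula [27].

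The map sending $Y$ to its flow embeds $\mathfrak g$ linearly in this space.

If $\alpha$ is linear, the upper semicontinuous envelope of $\max\{|v|,\sup_w|D\varphi_w(x)v|\}$ is a metric satisfying (4) with $\lambda=0$. Lemmas 2.6, 2.7 and 2.9 then give the bound, as in Theorem 2.10.

2. For sufficiency take $f(x)=-x$. For necessity, subdividing a segment in (10) gives
$$|\psi(x)-\psi(y)|\le c\,(|x-y|+1),\qquad \psi\in\Gamma,\quad c=\alpha(1). \tag{11}$$
Suppose that $g_i$ has degree $k\ge2$. Let $\psi_t$ be its flow, $P$ its leading homogeneous part, and $\chi_t$ the flow of $P$. Wherever it is defined,
$$\chi_t(x)=\lim_{s\to\infty}s^{-1}\psi_{ts^{1-k}}(sx).$$
By (11), $\chi_t$ is $c$-Lipschitz. It fixes $0$, so it is complete.

Differentiating $\chi_t(sx)=s\chi_{s^{k-1}t}(x)$ at $s=1$ gives
$$(k-1)\,t\,P(\chi_t(x))=D\chi_t(x)x-\chi_t(x).$$
The right side is bounded in $t$, so $P(\chi_t(x))\to0$. Since $P(x)=D\chi_{-t}\,P(\chi_t(x))$, we get $P=0$, a contradiction.

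Thus $g_i=A_ix+b_i$. By (11), the matrices $e^{tA_i}$ generate a bounded group, and such a group preserves a positive definite $M$. ∎

**Remark 4.3.** In the thermal zone model of [1], each $g_i$ is affine and $A_i$ has the eigenvalue $-c_p/C_i$. By Theorem 4.2, no change of the drift gives (10) for unconstrained mass flows. The sign constraint on the flows, or a feedback that changes $g$, is essential.

## 5 Conclusion

An accessible system that entrains to all periodic inputs is, on the states reachable from everywhere, a cascade of nonexpansive stages. Unconstrained inputs act on these stages by isometries. For irreducible systems we obtain a single metric and a passive map with differentiation at both ports, and for unconstrained inputs a sharp bound on the input Lie algebra.

The metrics constructed here are only upper semicontinuous, and in the reducible case they may live on bracket generating subbundles. The smooth Killing metrics are local, and we do not claim that the drift contracts them. The passive output may be nonlinear in $\dot x$. Conditions under which all these objects can be chosen smooth and global remain to be found.

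## References

[1] K. C. Kosaraju, V. Chinde, R. Pasumarthy, A. Kelkar and N. M. Singh, "Differential passivity like properties for a class of nonlinear systems," arXiv:1805.00710, 2018.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] G. Russo, M. di Bernardo and E. D. Sontag, "Global entrainment of transcriptional systems to periodic inputs," *PLoS Comput. Biol.*, vol. 6, 2010.

[5] A. Duvall and E. D. Sontag, "Global exponential stability or contraction of an unforced system do not imply entrainment to periodic inputs," *Proc. American Control Conf.*, 2024.

[6] F. Forni, R. Sepulchre and A. J. van der Schaft, "On differential passivity of physical systems," *Proc. IEEE CDC*, 2013.

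[7] Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[10] V. Andrieu, B. Jayawardhana and L. Praly, "Transverse exponential stability and applications," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[11] Y. Kawano and B. Besselink, "Incremental versus differential approaches to exponential stability and passivity," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[12] B. S. Rüffer, N. van de Wouw and M. Mueller, "Convergent systems vs. incremental stability," *Systems Control Lett.*, vol. 62, 2013.

[13] N. E. Barabanov, "Lyapunov indicator of discrete inclusions, I–III," *Autom. Remote Control*, vol. 49, 1988.

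[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[15] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.

[16] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[17] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.

[18] S. Kobayashi, *Transformation Groups in Differential Geometry*, Springer, 1972, Ch. II.

[19] H. Nijmeijer and A. J. van der Schaft, *Nonlinear Dynamical Control Systems*, Springer, 1990.

[20] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, AMS, 2002.

[21] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[22] L. Capogna and E. Le Donne, "Smoothness of subRiemannian isometries," *Amer. J. Math.*, vol. 138, 2016.

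[23] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.*, vol. 119, 1967.

[24] M. H. A. Newman, "A theorem on periodic transformations of spaces," *Quart. J. Math.*, vol. 2, 1931.

[25] D. Repovš and E. Ščepin, "A proof of the Hilbert–Smith conjecture for actions by Lipschitz maps," *Math. Ann.*, vol. 308, 1997.

[26] D. Montgomery, "Finite dimensionality of certain transformation groups," *Illinois J. Math.*, vol. 1, 1957.

[27] K. H. Hofmann and S. A. Morris, *The Lie Theory of Connected Pro-Lie Groups*, EMS, 2007.
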